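# On the Elasticity Function of a Network: A Closure Theorem and a Characterization of Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The elasticity $e(x)=xf(x)/F(x)$ of a waiting time measures how the probability of being ready responds to a relative change in the time allowed. For the usual laws it decreases. In practice one often waits for a whole system, for instance until enough links are repaired to connect all the nodes of a network. Does the system inherit the decreasing elasticity of its links? For independent links with smooth laws, we prove that it does, in every network, if the laws are identical, have proportional hazards, or have proportional odds. A monotone system has decreasing elasticity for all choices of exponential repair rates exactly when its working sets are the spanning sets of a matroid. For log-normal links with a common $\sigma$, all networks have decreasing elasticity exactly when the location parameters differ by at most $2\sigma$. The same inequalities show that the time until a network disconnects has an increasing failure rate whenever its links have independent, identically distributed lifetimes with an increasing failure rate.

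## 1. Introduction

Let a positive random variable have distribution function $F$, density $f$, survival function $S=1-F$ and failure rate $h=f/S$. Its elasticity function (see Veres-Ferrer and Pavía [2]) is

$$e(x)=\frac{xf(x)}{F(x)}=\frac{d\log F(x)}{d\log x}.$$

Thus $e$ decreases exactly when $\log F$ is concave in $\log x$. The words "decreasing" and "increasing" are used in the weak sense.

Agbokou [1] checked that $e$ decreases for the uniform, Weibull, Burr, gamma and log-normal laws, and suggested that it always does. This is false in general, and the laws with decreasing elasticity form a proper class (see Oliveira and Torrado [3]). Indeed, three exponential links can be arranged into a counterexample (Section 2.3). This raises our question: *which ways of assembling components keep the elasticity decreasing?*

The closest earlier work concerns the increasing failure rate (IFR) property. Esary and Proschan [4] proved that $k$-out-of-$n$ systems of independent, identically distributed components preserve it, and that general systems do not. Birnbaum, Esary and Marshall [5] showed that all coherent systems preserve the weaker property of an increasing failure rate average. Criteria for a given system are due to Samaniego [6], Navarro et al. [7] and Tavangar [8]. Criteria of this kind require the signature or the reliability polynomial, whose computation for networks is #P-hard (Provan and Ball [9]). To our knowledge, closure for all networks was not known for either property, even with identical links.

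For a matroid, the numbers of independent sets of each size are ultra-log-concave (Anari et al. [10], Brändén and Huh [11], with a refinement by Chan and Pak [12]). Ultra-log-concavity alone does not answer our question, since the corresponding numbers $1,3,1$ in the counterexample also have it.

Our tool is the discrete Bochner method of Boudou et al. [13]. Chen and Wang [14] derived from it a general discrete Brascamp–Lieb inequality, and Leake and Li [15] applied the method to correlations in matroids. Lemma 10 below is an inequality of the type proved in [14], and we claim no novelty for the method. Our contribution is the pair of bounds obtained by applying it to a matroid and to its dual, together with the closure theorems and their converses.

Section 2 treats small systems. Section 3 contains the general results and their proofs.

## 2. Behavior of Elasticity for Some Standard Systems

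A *system* on the links $E=\{1,\dots,n\}$ is a nonempty family $\mathcal W$ of subsets of $E$, called working sets, that is closed under taking supersets. A *network* is the system of a finite connected graph, with multiple links allowed, in which a set works if it connects all the nodes.

Let link $i$ be available with probability $p_i\in(0,1)$, independently of the others, and put $q_i=1-p_i$. We write

$$P(A)=\prod_{i\in A}p_i\prod_{i\notin A}q_i,\qquad R(p)=\sum_{A\in\mathcal W}P(A).$$

Let $\nu=P/R$ on $\mathcal W$ be the law of the available set $A$, given that the system works. For $a\in\mathbb R^n$, define

$$\gamma_i=\frac{\partial\log R}{\partial\log p_i}=\nu(i\in A,\ A-i\notin\mathcal W),\qquad Q(p,a)=\sum_{i,j}a_ia_j\frac{\partial^2\log R}{\partial\log p_i\,\partial\log p_j}.$$

So $Q(p,a)$ is the second derivative of $\log R$ at $s=0$ along the curve $p_i\exp(a_is)$. We also use

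$$y_i=\frac{q_i}{p_i},\qquad y(C)=\sum_{i\in C}y_i,\qquad v_i=\frac{a_i}{q_i},\qquad D_{ij}=a_i^2q_j+a_j^2q_i-2a_ia_j.$$

Let $T_1,\dots,T_n$ be independent times, with functions $F_i,S_i,h_i,e_i$. If link $i$ *becomes available* at $T_i$, the time at which the system starts to work has distribution function $R(F_1,\dots,F_n)$. We call its elasticity $e$ the elasticity of the system. For smooth laws, the chain rule gives

$$xe'(x)=Q(p,a)+\sum_i\gamma_i\,xe_i'(x),\qquad p_i=F_i(x),\quad a_i=e_i(x).\tag{1}$$

If instead link $i$ *fails* at $T_i$, the lifetime of the system has survival function $R(S_1,\dots,S_n)$. Its failure rate satisfies

$$h'(t)=-Q(p,a)+\sum_i\gamma_i\,h_i'(t),\qquad p_i=S_i(t),\quad a_i=h_i(t).\tag{2}$$

Both problems therefore call for an upper bound on $Q$.

### 2.1. Tree

Every link is needed, so $R=\prod p_i$, $Q=0$ and $e=\sum e_i$. Decreasing elasticity is always inherited.

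### 2.2. Ring and Parallel Pair

A ring works when at most one link is missing, so $R=(1+y(E))\prod p_i$. Along $p_i\exp(a_is)$, the first two derivatives of $y_i$ at $s=0$ are $-a_i/p_i$ and $a_i^2/p_i$. Since $1+y_i=1/p_i$, every $C\subseteq E$ satisfies

$$(1+y(C))\sum_{i\in C}\frac{a_i^2}{p_i}-\Big(\sum_{i\in C}\frac{a_i}{p_i}\Big)^2=\sum_{\{i,j\}\subseteq C}\frac{D_{ij}}{p_ip_j},\tag{3}$$

where the last sum runs over two-element subsets. Hence, for a ring,

$$Q(p,a)=\frac1{(1+y(E))^2}\sum_{i<j}\frac{D_{ij}}{p_ip_j}.\tag{4}$$

The ring with two links is the parallel pair. For $F_1(x)=x$ and $F_2(x)=x^2$ on $(0,1)$, we get $D_{12}=1-4x-x^2$. The elasticity of this pair strictly increases on $(0,\sqrt5-2)$, so some compatibility between unequal links is needed.

### 2.3. Triangle with Two Terminals

Suppose that only two nodes of a triangle must be joined, by the direct link or by both of the others. With identical links,

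$$R=p+p^2-p^3,\qquad \frac{pR'(p)}{R(p)}=1+\frac{p(1-2p)}{1+p-p^2}.\tag{5}$$

For standard exponential times, $F(x)=x+x^2/2+O(x^3)$ and $e(x)=1+x/2+O(x^2)$. The elasticity is not decreasing. Taking $p=\exp(-t)$ in (5) shows that the lifetime is not IFR either.

### 2.4. Complete Graph on Four Nodes

Take uniform times on $(0,1)$ and put $q=1-x$. Then $F(x)=x^3(1+3q+6q^2+6q^3)$, and

$$e(x)=\frac{12q^2+36q^3}{1+3q+6q^2+6q^3},\qquad e'(x)=-\frac{24q+144q^2+216q^3+144q^4}{(1+3q+6q^2+6q^3)^2}<0.\tag{6}$$

*Remark 1.* The examples show two obstacles: the structure may be unsuitable (Section 2.3), or the links may be too different (Section 2.2). We shall see that the two-terminal triangle is the only structural obstacle.

## 3. The Elasticity Function of a General Network

### 3.1. Theoretical Study

We use the basic theory of matroids as presented by Oxley [16]. A system is *matroidal* if its working sets are the spanning sets of a matroid $M$. Equivalently, their complements are the independent sets of the dual matroid $M^*$. Networks are matroidal. So are $k$-out-of-$n$ systems, and the systems in which a set of symbols works if it determines a message encoded by a linear code.

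A *subsystem* is obtained by declaring some links permanently available and others permanently missing, provided that the system can still work. Subsystems of a matroidal system correspond to minors and are matroidal.

#### 3.1.1. Assumptions

*(1) The Model Assumptions.*

**A1.** The system is matroidal.

**A2.** The $T_i$ are independent. On an open interval $J\subseteq(0,\infty)$, each $F_i$ is of class $C^2$ and $0<F_i<1$.

**A3.** Each $e_i$ is decreasing on $J$.

*(2) The Compatibility Conditions.* In the setting of (1), $v_i=e_i/S_i$ is the elasticity of the odds $F_i/S_i$. Under A3, put $\rho_i=(-xe_i'/S_i)^{1/2}$. At a point $x\in J$, we consider two conditions.

**C1.** $|v_i-v_j|\le\rho_i+\rho_j$ for all $i,j$.

**C2.** $e_i^2S_j+e_j^2S_i\le2e_ie_j$ for all $i,j$.

*Remark 2.* Both conditions involve two links at a time and ignore the structure of the system. For links of constant elasticity, (1) and (4) show that C2 is necessary for all parallel pairs to have $e'(x)\le0$.

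#### 3.1.2. Monotonicity Results

The two propositions bound $Q$, and the theorems follow from them.

**Proposition 3.** *Under A1, for all $p\in(0,1)^n$, $a\in\mathbb R^n$ and $\theta\in\mathbb R$,*

$$Q(p,a)\le\sum_i\gamma_i\,q_i\,(v_i-\theta)^2.$$

**Proposition 4.** *Under A1, for each $p\in(0,1)^n$ there are weights $w_{ij}\ge0$ such that, for all $a\in\mathbb R^n$,*

$$Q(p,a)\le\sum_{i<j}w_{ij}D_{ij}.$$

**Theorem 5.** *Assume A1–A3. Then $e'(x)\le0$ at every $x\in J$ where C1 or C2 holds. Moreover, $e$ is decreasing on $J$ in each of the following cases, where the $c_i>0$ are arbitrary constants:*

1. *the links have the same law;*
2. *they have proportional odds, $F_i/S_i=c_iG$ for a common function $G$;*
3. *they have proportional hazards, $S_i=\exp(-c_iH)$ for a common function $H$.*

**Theorem 6.** *For any system with independent links, the following are equivalent.*

*(a) The system is matroidal.*

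*(b) Its elasticity is decreasing for exponential times with every choice of positive rates.*

*(c) Every subsystem has an IFR lifetime when the links have standard exponential lifetimes.*

Call a set of laws *admissible* if every network whose independent links have laws in this set, with repetitions allowed, has decreasing elasticity.

**Theorem 7.** *(a) A set of Weibull laws is admissible if and only if they all have the same shape parameter.*

*(b) A set of log-normal laws $\mathcal{LN}(\mu,\sigma^2)$ with a common $\sigma$ is admissible if and only if any two of its values of $\mu$ differ by at most $2\sigma$.*

**Theorem 8.** *Consider a matroidal system with independent link lifetimes.*

*(a) If the links have a common IFR law, the system is IFR.*

*(b) Under A2, if the links have proportional odds and increasing failure rates on $J$, the system has an increasing failure rate on $J$.*

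*(c) Let the links be exponential with rates in $[\lambda,\Lambda]$, where $0<\lambda<\Lambda$. Then the failure rate of the system is increasing on $(0,t^*]$, where $t^*$ is the unique positive solution of*

$$\frac\Lambda\lambda\big(1-\exp(-\lambda t)\big)+\frac\lambda\Lambda\big(1-\exp(-\Lambda t)\big)=2.$$

*The value $t^*$ is optimal: the parallel pair with rates $\lambda$ and $\Lambda$ has a strictly decreasing failure rate after $t^*$.*

*Remark 9.* In a network, $\sum_i\gamma_i$ is the mean number of bridges of the available subgraph, given that it is connected. When all $p_i=p$, its derivative in $\log p$ is $Q$ at $a=(1,\dots,1)$. By Proposition 3, this mean is decreasing in $p$ for every connected graph.

#### 3.1.3. Auxiliary Lemmas and Proofs of Results

Let $N$ be a matroid on $E$ with rank function $\operatorname{rk}$. For $X\subseteq E$, let $K(X)$ be the set of $i\notin X$ with $\operatorname{rk}(X+i)=\operatorname{rk}X$. The other elements outside $X$ split into the parallel classes of $N/X$, which we call the *classes of $X$*. Two distinct such elements $i,j$ share a class exactly when $\operatorname{rk}(X+i+j)=\operatorname{rk}X+1$.

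**Lemma 10.** *Let $0<\varepsilon<1$ and $t_i>0$, and let $X$ have the random-cluster law*

$$m(X)\propto\varepsilon^{|X|-\operatorname{rk}X}\prod_{i\in X}t_i.$$

*Let $g(X)=\sum_{i\in X}v_i$ with real $v_i$. For any real numbers $\theta_{X,C}$, indexed by the sets $X$ and their classes $C$,*

$$\operatorname{Var}g\le\mathbb E\Bigg[\sum_{i\in K(X)}\frac{\varepsilon t_iv_i^2}{1+\varepsilon t_i}+\sum_C\Bigg(\sum_{i\in C}\frac{t_i(v_i-\theta_{X,C})^2}{1+\varepsilon t_i}+\frac{\theta_{X,C}^2}{1-\varepsilon}\Bigg)\Bigg].\tag{7}$$

*Proof.* For $i\notin X$, put $b_i(X)=m(X+i)/m(X)$. This equals $\varepsilon t_i$ if $i\in K(X)$, and $t_i$ otherwise. For a function $u$ on the subsets of $E$, put $z_i(X)=u(X+i)-u(X)$ and $\mathcal Lu=B_+-B_-$, where

$$B_+(X)=\sum_{i\notin X}b_i(X)z_i(X),\qquad B_-(X)=\sum_{i\in X}z_i(X-i).$$

For every function $\psi$,

$$-\mathbb E[\psi\,\mathcal Lu]=\sum_X\sum_{i\notin X}m(X+i)\big(\psi(X+i)-\psi(X)\big)z_i(X).$$

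Thus $\mathcal L$ is self-adjoint in $L^2(m)$, and its kernel consists of the constants. We may therefore choose $u$ with $-\mathcal Lu=g-\mathbb Eg$. Then

$$\operatorname{Var}g=\mathbb E(\mathcal Lu)^2=\mathbb E\sum_{i\notin X}b_iv_iz_i.\tag{8}$$

Let $\sum^*$ denote the sum over all $X$ and all ordered pairs of distinct $i,j\notin X$, with weight $m(X+i+j)$. Reindexing gives

$$\mathbb EB_-^2=\mathbb E\sum_{i\notin X}b_iz_i^2+\sum\nolimits^*z_i(X+j)z_j(X+i),\qquad \mathbb EB_+B_-=\sum\nolimits^*z_i(X+j)z_j(X).$$

Using the symmetry in $i$ and $j$, we obtain

$$\mathbb E(\mathcal Lu)^2=\mathbb E\sum_{i\notin X}b_iz_i^2+\mathbb EB_+^2-\sum\nolimits^*z_i(X)z_j(X)+\sum\nolimits^*\big(z_i(X+j)-z_i(X)\big)\big(z_j(X+i)-z_j(X)\big).$$

The two factors in the last sum are equal, so that sum is nonnegative. The ratio $m(X+i+j)/m(X)$ is $\varepsilon b_ib_j$ when $i$ and $j$ share a class, and $b_ib_j$ otherwise. Hence

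$$\operatorname{Var}g\ge\mathbb E\Bigg[\sum_{i\in K(X)}b_i(1+b_i)z_i^2+\sum_C\Bigg(\sum_{i\in C}t_i(1+\varepsilon t_i)z_i^2+(1-\varepsilon)\Big(\sum_{i\in C}t_iz_i\Big)^2\Bigg)\Bigg].\tag{9}$$

Write $\operatorname{Var}g=2\operatorname{Var}g-\operatorname{Var}g$. Use the last expression of (8) for the first term and (9) for the second. In each class, with $\theta=\theta_{X,C}$, apply

$$-(1-\varepsilon)\Big(\sum_{i\in C}t_iz_i\Big)^2\le\frac{\theta^2}{1-\varepsilon}-2\theta\sum_{i\in C}t_iz_i.$$

Each $z_i$ now occurs in one of the two expressions

$$2b_iv_iz_i-b_i(1+b_i)z_i^2\le\frac{b_iv_i^2}{1+b_i},\qquad 2t_i(v_i-\theta)z_i-t_i(1+\varepsilon t_i)z_i^2\le\frac{t_i(v_i-\theta)^2}{1+\varepsilon t_i}.$$

Summing these bounds gives (7). □

**Lemma 11.** *For every system,*

$$Q(p,a)=\operatorname{Var}_\nu\Big(\sum_{i\in A}v_i\Big)-\sum_ip_iv_i^2\,\nu(i\notin A).$$

*Proof.* We have $R=\big(\prod_ip_i\big)\sum_{A\in\mathcal W}\prod_{i\notin A}y_i$. Along $p_i\exp(a_is)$, the logarithm of the first factor is affine in $s$. The first two derivatives of $\log y_i$ at $0$ are $-v_i$ and $-p_iv_i^2$. Differentiate the logarithm of the sum twice, and note that $\sum_{i\notin A}v_i$ and $\sum_{i\in A}v_i$ have the same variance. □

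The next lemma is the standard local form of the augmentation axiom.

**Lemma 12.** *A system that is not matroidal has the two-terminal triangle as a subsystem.*

*Proof.* The family $\mathcal I$ of complements of working sets is nonempty and closed under taking subsets, but it violates augmentation. So there are $U,V\in\mathcal I$ with $|U|<|V|$ and $U+j\notin\mathcal I$ for all $j\in V\setminus U$. Choose such a pair with $|U\setminus V|$ minimal.

We cannot have $U\subseteq V$, so take $i\in U\setminus V$ and put $I=U-i$. By minimality, $I$ can be augmented from $V$ twice in succession. This gives distinct $j,k\in V\setminus U$ with $I+j+k\in\mathcal I$. Also $I+i\in\mathcal I$, whereas $I+i+j$ and $I+i+k$ are not in $\mathcal I$.

Declare the links of $I$ missing and those outside $I\cup\{i,j,k\}$ available. The resulting subsystem works exactly when $i$ is available or both $j$ and $k$ are. □

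For the log-normal case, let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put

$$r=\frac\varphi\Phi,\qquad k=-r',\qquad v=\frac r{1-\Phi},\qquad\rho=\Big(\frac k{1-\Phi}\Big)^{1/2}.$$

**Lemma 13.** *If $|z_1-z_2|\le2$, then $|v(z_1)-v(z_2)|\le\rho(z_1)+\rho(z_2)$.*

*Proof.* Sampford [17] proved that the normal failure rate $z\mapsto r(-z)$ is convex, with derivative in $(0,1)$. Hence $0<k<1$, and $v(z)=r(z)+r(-z)$ is even and convex. Since $k(z)=r(z)(z+r(z))$, for $z\ge0$ we have

$$\rho(z)^2=v(z)(z+r(z))\ge v(0)r(0)=4/\pi>1.$$

For $z\le0$, we have $\rho(z)^2\ge k(z)$. Putting $\zeta_i=-|z_i|$, we obtain $\rho(z_i)^2\ge k(\zeta_i)$, $v(z_i)=v(\zeta_i)$ and $|\zeta_1-\zeta_2|\le2$. On the negative axis, $v$ decreases and $v-r$ increases, so

$$|v(\zeta_1)-v(\zeta_2)|\le\Delta:=|r(\zeta_1)-r(\zeta_2)|.$$

To bound $\Delta$, we use the familiar log-concavity of a mixture of two nearby normal densities. For $0<\omega<1$, let

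$$G(u)=\omega\frac{\Phi(\zeta_1+u)}{\Phi(\zeta_1)}+(1-\omega)\frac{\Phi(\zeta_2+u)}{\Phi(\zeta_2)}.$$

Then $(\log G')''\le-1+(\zeta_1-\zeta_2)^2/4\le0$. The integral from $-\infty$ of a log-concave function is log-concave (Prékopa [18]). Thus $(\log G)''(0)\le0$, which reads

$$\omega(1-\omega)\Delta^2\le\omega k(\zeta_1)+(1-\omega)k(\zeta_2).$$

Optimizing in $\omega$ gives $\Delta\le\sqrt{k(\zeta_1)}+\sqrt{k(\zeta_2)}\le\rho(z_1)+\rho(z_2)$. □

*Proof of Proposition 3.* Apply Lemma 10 with $N=M$, $t_i=p_i/(\varepsilon q_i)$ and $\theta_{X,C}=\theta$. With $d(X)=\operatorname{rk}E-\operatorname{rk}X$, we have $m(X)=\varepsilon^{d(X)}P(X)/R_\varepsilon$, where $R_\varepsilon\to R$ as $\varepsilon\to0$. Hence $m\to\nu$. Moreover,

$$\frac{\varepsilon t_i}{1+\varepsilon t_i}=p_i,\qquad\frac{t_i}{1+\varepsilon t_i}=\frac{p_i}\varepsilon.$$

We split the right side of (7) according to $d(X)$ and let $\varepsilon\to0$.

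- If $d(X)=0$, then $K(X)=E\setminus X$ and there are no classes. These sets contribute $\sum_ip_iv_i^2\,\nu(i\notin A)$.
- If $d(X)=1$, the elements lying in a class are those with $X+i\in\mathcal W$. Since $p_iP(X)=q_iP(X+i)$, these sets contribute $\sum_i\gamma_iq_i(v_i-\theta)^2$.
- The sets with $d(X)\ge2$ contribute $O(\varepsilon)$.

The first contribution cancels the last term in Lemma 11, and the result follows. □

*Proof of Proposition 4.* Apply Lemma 10 with $N=M^*$, $t_i=y_i$ and $\theta_{X,C}=\sum_{i\in C}y_iv_i/(1+y(C))$. As $\varepsilon\to0$, the law $m$ tends to the law $m_0$ of the missing set $E\setminus A$ under $\nu$. We obtain

$$\operatorname{Var}_\nu\Big(\sum_{i\in A}v_i\Big)\le\mathbb E_{m_0}\sum_C\Bigg[\sum_{i\in C}y_iv_i^2-\frac{\big(\sum_{i\in C}y_iv_i\big)^2}{1+y(C)}\Bigg].$$

For $X$ independent in $M^*$, an element $i\notin X$ lies in a class exactly when $X+i$ is independent. Therefore

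$$\nu(i\notin A)=y_i\,m_0(i\text{ lies in a class of }X).$$

Insert both relations in Lemma 11, and use $y_iv_i=a_i/p_i$ and $y_iq_iv_i^2=a_i^2/p_i$. This gives

$$Q(p,a)\le\mathbb E_{m_0}\sum_C\Bigg[\sum_{i\in C}\frac{a_i^2}{p_i}-\frac{\big(\sum_{i\in C}a_i/p_i\big)^2}{1+y(C)}\Bigg].$$

By (3), the right side equals $\sum_{i<j}w_{ij}D_{ij}$, with

$$w_{ij}=\frac1{p_ip_j}\,\mathbb E_{m_0}\sum_{C\ni i,j}\frac1{1+y(C)}\ge0.\tag{10}$$

These weights do not depend on $a$. □

*Proof of Theorem 5.* Under C2, every $D_{ij}\le0$, so (1), A3 and Proposition 4 give $e'(x)\le0$. For the other statements, (1) and Proposition 3 give, for every $\theta$,

$$xe'(x)\le\sum_i\gamma_i\big[xe_i'+S_i(v_i-\theta)^2\big]=\sum_i\gamma_iS_i\big[(v_i-\theta)^2-\rho_i^2\big].\tag{11}$$

Under C1, the number $\theta=\max_i(v_i-\rho_i)$ lies in every interval $[v_i-\rho_i,v_i+\rho_i]$, so the sum is nonpositive. In cases 1 and 2, all the $v_i$ are equal, so C1 holds.

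In case 3, let dots denote derivatives in $\log x$. Differentiating $-\log S_i=c_iH$ gives $c_i\dot H=F_iv_i$ and $c_i\ddot H=F_i(v_i^2-\rho_i^2)$. Hence

$$\frac{F_i}{c_i}\big[(v_i-\theta)^2-\rho_i^2\big]=\ddot H-2\theta\dot H+\theta^2\,\frac{1-\exp(-c_iH)}{c_i}.$$

The right side is decreasing in $c_i$. Let $c_1$ be the smallest constant and take $\theta=v_1$. The expression is nonpositive for $i=1$, and so for every $i$. Now (11) applies. □

*Proof of Theorem 6.* An exponential law has decreasing elasticity $cx/(\exp(cx)-1)$. So (a) implies (b) by case 3 of Theorem 5. Also (a) implies (c), by (2) and Proposition 3 applied to each subsystem, since all the $v_i$ are equal.

Suppose that (a) fails, and take $I,i,j,k$ as in the proof of Lemma 12. Then (c) fails by Section 2.3. Now give rate $1$ to $i,j,k$, rate $1/\ell$ to the links of $I$, and rate $\ell$ to the others. As $\ell\to\infty$, the distribution function of the system converges pointwise on $(0,\infty)$ to that of the triangle. Concavity of $\log F$ in $\log x$ passes to this limit. It fails for the triangle, so (b) fails. □

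*Proof of Theorem 7.* (a) The laws $S_i(x)=\exp(-c_ix^\beta)$ have proportional hazards. Their elasticities $\beta z/(\exp z-1)$, with $z=c_ix^\beta$, are decreasing. So Theorem 5 applies.

Conversely, take two laws with shapes $\beta_1<\beta_2$. Put one link of the first kind in parallel with $\ell$ links of the second, so that $F(x)=1-\exp(-c_1x^{\beta_1}-\ell c_2x^{\beta_2})$. Let $x_\ell$ make the two terms in the exponent equal. As $\ell\to\infty$, we have $x_\ell\to0$ and

$$\frac{F(x_\ell\exp u)}{c_1x_\ell^{\beta_1}}\longrightarrow\exp(\beta_1u)+\exp(\beta_2u).$$

The limit is not log-concave in $u$, so the set is not admissible.

(b) With $z_i=(\log x-\mu_i)/\sigma$, the elasticity $e_i=r(z_i)/\sigma$ is decreasing, $v_i=v(z_i)/\sigma$ and $\rho_i=\rho(z_i)/\sigma$. If all $|\mu_i-\mu_j|\le2\sigma$, Lemma 13 gives C1 at every $x$.

Conversely, suppose that $\delta=(\mu_2-\mu_1)/\sigma>2$. Put one link of the first kind in parallel with $\ell=\lceil\Phi(z)/\Phi(z-\delta)\rceil$ links of the second. At $\log x=\mu_1+\sigma(z+u)$, the distribution function is

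$$G_z(u)=1-\big(1-\Phi(z+u)\big)\big(1-\Phi(z-\delta+u)\big)^\ell.$$

Let $z\to-\infty$ with $u$ fixed. From $\Phi(z)\sim\varphi(z)/|z|$, we get $\ell\to\infty$, $\ell\,\Phi(z-\delta+u)\to0$ and

$$\frac{\exp(zu)\,G_z(u)}{\Phi(z)}\longrightarrow\exp(-u^2/2)\big(1+\exp(\delta u)\big).$$

The logarithm of the limit has second derivative $\delta^2/4-1>0$ at $u=0$. So some $G_z$ is not log-concave, and the set is not admissible. □

*Proof of Theorem 8.* (a) By Proposition 3 with equal $v_i$, the function $\Psi(u)=\log R(\exp u,\dots,\exp u)$ is concave on $(-\infty,0]$. It is also increasing. The IFR property means that $\log S$ is concave, and then so is $\Psi(\log S)$. No smoothness of $S$ is needed.

(b) In (2), $v_i=h_i/F_i=(\log(F_i/S_i))'$ does not depend on $i$. Proposition 3 gives $Q\le0$, so $h'\ge0$.

(c) For rates $\lambda_i$, we have $h_i'=0$ and $D_{ij}=\lambda_i\lambda_j\big(\Gamma_t(\lambda_i,\lambda_j)-2\big)$, where

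$$\Gamma_t(b,c)=\int_0^t\big(b\exp(-cu)+c\exp(-bu)\big)\,du.$$

This function is convex in each of $b$ and $c$ separately, so its maximum on $[\lambda,\Lambda]^2$ is attained at a corner. We have $\Gamma_t(b,b)<2$, while $\Gamma_t(\lambda,\Lambda)$ increases strictly in $t$ from $0$ to $\lambda/\Lambda+\Lambda/\lambda>2$.

Thus $t^*$ is well defined, and all $D_{ij}\le0$ for $t\le t^*$. Proposition 4 and (2) give $h'\ge0$ there. For the parallel pair with rates $\lambda$ and $\Lambda$, (4) gives $h'<0$ when $t>t^*$. □

### 3.2. Numerical Study

We compare Proposition 4 with the exact formula (6) for the complete graph on four nodes. In the dual matroid, one missing link (6 ways) leaves two classes of size two and a singleton. Two adjacent missing links (12 ways) leave one class of size three. Two disjoint missing links (3 ways) leave one class of size four. With $y=q/x$, the weights (10) give

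$$xe'(x)\le-\frac{24y/(1+q)+72y^2/(1+2q)+36y^2/(1+3q)}{1+6y+15y^2+16y^3}.$$

**Table 1.** Exact slope and upper bound for uniform links.

| $x$ | $e(x)$ | $xe'(x)$ | Upper bound |
|---|---|---|---|
| 0.2 | 2.532 | −0.528 | −0.517 |
| 0.5 | 1.579 | −1.861 | −1.747 |
| 0.8 | 0.407 | −2.810 | −2.609 |

In Theorem 8(c), the choice $\Lambda=2\lambda$ gives $t^*=\log(2+\sqrt5)/\lambda\approx1.44/\lambda$, whatever the size and shape of the network.

## 4. Conclusion

Decreasing elasticity passes from independent links with smooth laws to every network when the laws are identical, have proportional hazards, or have proportional odds. The systems that allow this for all exponential rates are exactly the matroidal ones. For identical links, the same argument extends the IFR theorem of Esary and Proschan from $k$-out-of-$n$ systems to all networks.

Conditions C1 and C2 are sufficient, and we do not claim that they are necessary for arbitrary laws. In both families of Theorem 7, every failure of admissibility is already visible in a parallel system. We do not know whether this holds for every set of laws.

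## Data Availability

No data were used. Table 1 is computed from the displayed formulas.
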